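# The gap between the bounds of Delsarte and Lovász in terms of the degree of the complement

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Schrijver extended Delsarte's linear programming bound to a graph parameter $\theta'$ satisfying $\theta'\le\theta$, where $\theta$ is Lovász's function. We prove a converse. For each fixed real $k>2$, the supremum of $\theta(G)$ over the graphs with $\theta'(G)\le k$ whose complement has maximum degree at most $\Delta$ equals, up to factors depending only on $k$,
$$\Delta^{\gamma}(\log\Delta)^{1/2-\gamma},\qquad \gamma=\frac1\pi\arcsin\Big(1-\frac2k\Big).$$
Graphs derived from symmetric association schemes reach this order up to a power of $\log\Delta$. We also show that $\theta(G)/\theta'(G)=O(\sqrt n/(\log n)^{3/2})$ for all graphs on $n$ vertices.

KEY WORDS & PHRASES: *linear programming bound, Lovász number, association scheme, vector colouring, Blaschke product.*

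## 1. INTRODUCTION

This note asks how large Lovász's bound can be for a graph on which Delsarte's bound is small. We begin with the two bounds and with what is known about the distance between them. (Graphs are finite and simple, and logarithms are natural.)

*The two bounds* (Delsarte [8], Lovász [11], Schrijver [17]). For a graph $G=(V,E)$, Lovász's function is
$$\theta(G)=\max\Big\{\sum_{u,v}B_{uv}\ \Big|\ B\text{ is positive semi-definite},\ \operatorname{Tr}B=1,\ B_{uv}=0\text{ if }\{u,v\}\in E\Big\}.\tag{1}$$
Requiring in addition that the entries of $B$ be nonnegative gives $\theta'(G)$. Schrijver [17] proved that
$$\alpha(G)\le\theta'(G)\le\theta(G),\tag{2}$$
where $\alpha$ is the independence number. He also proved that $\theta'(G)$ is Delsarte's linear programming bound whenever $E$ is a union of classes of a symmetric association scheme (see also McEliece, Rodemich & Rumsey [13]). The number $\theta(G)$ bounds the Shannon capacity of $G$, while $\theta'(G)$ need not (Sason [16]).

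*The gap.* An example of Best, reported in [17], has $\theta'=4$ and $\theta=16/3$. Matolcsi & Ruzsa [12, Theorem 1.6(b)], using a result of Samorodnitsky, obtained Cayley graphs with $\theta'$ arbitrarily close to $2$ and $\theta$ arbitrarily large. Balla, Janzer & Sudakov [5] asked how large the gap can be.

A converse to (2) must therefore involve some measure of size. Balla [4] proved that $\theta(G)^2\le n\,\theta'(G)$ for graphs on $n$ vertices. Suppose that $\theta'(G)\le k$ and that the complement $\overline G$ has maximum degree at most $\Delta$. An argument of the same kind then gives
$$\theta(G)\le1+\sqrt{(k-1)\Delta}\tag{3}$$
(cf. [5, Lemma 3.3]). Moreover, $\theta'(G)$ is the vector chromatic number of $\overline G$. So the colouring theorem of Karger, Motwani & Sudan [10] bounds $\chi(\overline G)$, and with it $\theta(G)$, by $\Delta^{1-2/k}$ times logarithmic factors. For the chromatic number this exponent is best possible (Feige, Langberg & Schechtman [9]).

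We show that for $\theta$ neither $1/2$ nor $1-2/k$ is the right exponent. Fix a real number $k>2$ and put
$$\gamma=\gamma(k)=\frac1\pi\arcsin\Big(1-\frac2k\Big)<\frac12\Big(1-\frac2k\Big).\tag{4}$$
Theorems 1 and 2 give constants $c_k,C_k>0$ such that, for all integers $\Delta\ge2$,
$$c_k\ \le\ \frac{\sup\{\theta(G)\mid \theta'(G)\le k,\ \overline G\text{ has maximum degree at most }\Delta\}}{\Delta^{\gamma}(\log\Delta)^{1/2-\gamma}}\ \le\ C_k.\tag{5}$$
Theorem 3 shows that the exponent $\gamma$ remains best possible for graphs from association schemes, that is, for Delsarte's bound itself. Theorem 4 lowers the bound $\theta/\theta'\le\sqrt n$, which follows from Balla's inequality, to $O(\sqrt n/(\log n)^{3/2})$.

Both sides of (5) come from one family of Blaschke products. A multiple of such a product with nonnegative Taylor coefficients gives the upper bound. The residues of its reciprocal give the weights from which the extremal graphs are built.

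Several ingredients are borrowed. Entrywise application of power series with nonnegative coefficients is a classical device, recently used for $\theta'$ of graph products by Narang & Tang [14]. The number $2\gamma$ is the harmonic measure at $0$ of the slit $[-1,-1/(k-1)]$ in the unit disk, familiar from the Beurling–Nevanlinna theorem (cf. [1]). Our zeros are placed in the manner of Newman [15]. The plan of sparsifying a geometric graph is that of [9].

## 2. THE GAP BETWEEN THE BOUNDS OF DELSARTE AND LOVÁSZ

We write $\|A\|$ for the spectral norm, $A\circ A'$ for the entrywise product, and $A\succeq A'$ if $A-A'$ is positive semi-definite. The all-one matrix is $J$. By Schur's theorem, $A\circ A'\succeq0$ if $A,A'\succeq0$. Unspecified positive constants $c,C$ and $O$-constants are absolute in Lemma 2 and Theorem 4, and elsewhere depend only on $k$.

Let $G=(V,E)$ be a graph, and let $N$ be the set of ordered pairs of distinct nonadjacent vertices. For $k>1$ put $\rho=1/(k-1)$. By [17, Theorem 2 and the remark following it], $\theta'(G)$ is the minimum of the largest eigenvalue of a symmetric matrix $A$ with ones on the diagonal and $A_{uv}\ge1$ on $N$. Substituting $T=(kI-A)/(k-1)$, we see that $\theta'(G)\le k$ if and only if there is a matrix $T$ with
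$$T\succeq0,\qquad T_{uu}=1\ \ (u\in V),\qquad T_{uv}\le-\rho\ \ ((u,v)\in N).\tag{6}$$
All entries of such a matrix lie in $[-1,1]$.

The matrices allowed in (1) are those of the form $(x_ux_vF_{uv})$, where $x$ is a unit vector and $F\succeq0$ has unit diagonal and vanishes on $E$. Choose an optimal pair $x,F$. After changing signs we may assume that $x\ge0$. Then $x$ is an eigenvector of $F$ with eigenvalue $\theta(G)$, so $F\succeq\theta(G)xx^T$.

**LEMMA 1.** *Let $T$ satisfy (6), and let $p$ be a power series with nonnegative coefficients and $p(1)<\infty$. Then*
$$\theta(G)\,p(0)\le\theta(G)\sum_{u,v}x_u^2x_v^2\,p(T_{uv})\le p(1)+\sum_{N}x_ux_v|F_{uv}|\,|p(T_{uv})|.\tag{7}$$
*Furthermore, every vector $y\ge0$ satisfies*
$$\sum_Ny_uy_vF_{uv}^2\le(k-1)\sum_uy_u^2.\tag{8}$$

**PROOF.** By Schur's theorem the matrix $P=(p(T_{uv}))$ satisfies $P\succeq p(0)J$. This gives the first inequality in (7). The second follows from $x^T\big((F-\theta(G)xx^T)\circ P\big)x\ge0$. Finally,
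$$0\le y^T(F\circ F\circ T)y\le\sum_uy_u^2-\rho\sum_Ny_uy_vF_{uv}^2.\qquad\square$$

If $\overline G$ has maximum degree at most $\Delta$, then $\sum_Nx_ux_v\le\Delta$. So (7), the Cauchy–Schwarz inequality and (8) with $y=x$ give
$$\theta(G)\,p(0)\le p(1)+\sqrt{(k-1)\Delta}\ \max_{-1\le t\le-\rho}|p(t)|.\tag{9}$$
The choice $p=1$ gives (3). To find a better one, take $c_1,\dots,c_\ell\in(0,1)$ and define
$$a_\nu=\frac{1-c_\nu}{1+c_\nu},\qquad b(z)=\prod_{\nu=1}^{\ell}\frac{z+a_\nu}{1+a_\nu z},\qquad L=\sum_\nu c_\nu,\qquad K=\sum_\nu c_\nu(1-c_\nu^2).\tag{10}$$
Then $|b|=1$ on the unit circle, $|b|<1$ inside it, $b(1)=1$ and $b'(1)=L$. The Taylor coefficients of $b$ have both signs. The next lemma allows us to correct this at little cost. Write
$$(1-z^2)\,b(z)=\sum_{j\ge0}d_jz^j,\qquad\frac{b(z)}{1-z}=\sum_{j\ge0}s_jz^j.$$

**LEMMA 2.** *There are absolute constants $C_0,K_0$ such that*

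(i) *$d_j\ge0$ and $s_j\ge0$ for $0\le j<L$;*

(ii) *$|d_j|\le C_0K^{-1/2}$ for all $j\ge0$;*

(iii) *$s_j\ge1/4$ for all $j\ge L$, provided that $K\ge K_0$.*

**PROOF.** Put $R(z)=z^{-j}b(z)$.

(i) We have $d_0=s_0=b(0)>0$, so let $1\le j<L$. Since $R(1)=1$ and $R'(1)=L-j>0$, there is a $z_0\in(0,1)$ with $R_0=R(z_0)\in(0,1)$.

A nonconstant rational function is a branched covering of the sphere. Hence there is a path $z(w)$, $0\le w\le R_0$, made of finitely many algebraic arcs, with $R(z(w))=w$ and $z(R_0)=z_0$. It avoids the pole $0$ and the unit circle, where $|R|=1$. So it stays in the punctured disk, and $z(0)$ is one of the negative numbers $-a_\nu$. As $R$ has real coefficients, we may reflect the parts below the real axis and assume that $\operatorname{Im}z(w)\ge0$.

Let $\Gamma$ be this path, traversed from $z_0$ to $z(0)$. Returning along its mirror image gives a closed curve in the disk that winds once around $0$.

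Let $\Phi(z)$ be $\log z-z^2/2$ for $d_j$, and $\log z-\log(1-z)$ for $s_j$, with $0\le\arg z\le\pi$. Then $z\Phi'(z)$ is $1-z^2$ or $1/(1-z)$, respectively, and $\Phi(z_0)$ is real. By Cauchy's formula and integration by parts, the coefficient in question equals
$$\frac1\pi\operatorname{Im}\int_\Gamma R\,d\Phi=\frac1\pi\int_0^{R_0}\operatorname{Im}\Phi(z(w))\,dw.$$
In the upper half of the disk, $\arg z\ge\frac12|z|^2\sin(2\arg z)$ and $\arg(1-z)\le0$. So $\operatorname{Im}\Phi\ge0$ in both cases.

(ii) We use van der Corput's lemma [18, Ch. VIII, §1]: if $\psi$ is real and smooth with $|\psi''|\ge\mu>0$ on an interval, and $g$ is smooth and monotone there, then $|\int ge^{i\psi}|\le C\mu^{-1/2}\max|g|$.

Write $b(e^{i\varphi})=e^{i\beta(\varphi)}$ with $\beta(0)=0$. Then
$$\beta'(\varphi)=\sum_\nu\frac{1-a_\nu^2}{|1+a_\nu e^{i\varphi}|^2}=\sum_\nu\frac{c_\nu}{1-(1-c_\nu^2)\sin^2(\varphi/2)}.$$
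In particular $K\sin^2(\varphi/2)\le\beta'(\varphi)-L\le K\tan^2(\varphi/2)$. Differentiating the formula and integrating the inequalities, we get
$$\beta''(\varphi)\ge\tfrac12K\sin\varphi\ \text{ on }[0,\pi],\qquad \beta(\varphi)=L\varphi+\tfrac1{12}K\varphi^3+O(K\varphi^5)\ \text{ on }[0,\pi/2].\tag{11}$$
Cauchy's formula on the unit circle gives
$$|d_j|\le\frac2\pi\Big|\int_0^\pi\sin\varphi\ e^{i(\beta(\varphi)-(j-1)\varphi)}\,d\varphi\Big|.$$
For $q\ge1$, the interval $[2^{-q-1}\pi,2^{-q}\pi]$ and its reflection in $\pi/2$ each contribute $O(2^{-q}(2^{-q}K)^{-1/2})$. Summing over $q$ proves (ii).

(iii) Since $(R(z)-1)/(1-z)$ is regular at $z=1$,
$$s_j=1+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{R(e^{i\varphi})-1}{1-e^{i\varphi}}\,d\varphi=\frac12+\frac1\pi\int_0^\pi\frac{\sin\psi(\varphi)}{2\sin(\varphi/2)}\,d\varphi,$$
where $\psi(\varphi)=(j+\frac12)\varphi-\beta(\varphi)$. Put $\eta=(4/K)^{1/3}$ and $\xi=(j+\frac12-L)\eta>0$. Let $Q\ge1$, and let $K$ be so large that $Q\eta\le\pi/2$. We split the last integral, using (11) and van der Corput's lemma.

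An interval contained in $[y,2y]\cap[Q\eta,\pi/2]$ contributes $O((Ky^3)^{-1/2})$. So $[Q\eta,\pi/2]$ contributes $O(Q^{-3/2})$. The interval $[\pi/2,\pi-\eta]$ contributes $O((K\eta)^{-1/2})=O(\eta)$, and $[\pi-\eta,\pi]$ trivially contributes $O(\eta)$. On $[0,Q\eta]$, with $\varphi=\eta y$, the integrand is
$$\varphi^{-1}\sin(\xi y-y^3/3)+O(K\varphi^4+\varphi).$$
Dyadic splitting also gives $\int_Q^\infty\sin(\xi y-y^3/3)\,dy/y=O(Q^{-3/2})$. Hence, uniformly in $j\ge L$,
$$s_j=\Psi(\xi)+O(Q^{-3/2}+Q^5\eta^2+\eta),\qquad\Psi(\xi)=\frac12+\frac1\pi\int_0^\infty\sin\Big(\xi y-\frac{y^3}3\Big)\frac{dy}y.\tag{12}$$

Now $\Psi(0)=\frac12-\frac16=\frac13$. The derivative of $\Psi$ is Airy's integral, which converges uniformly in $\xi$ by van der Corput's lemma. In terms of Bessel functions,
$$\Psi'(\xi)=\operatorname{Ai}(-\xi)=\tfrac13\sqrt\xi\,\big(J_{1/3}(\zeta)+J_{-1/3}(\zeta)\big),\qquad\zeta=\tfrac23\xi^{3/2}.$$
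Thus $\Psi(\xi)=\frac13+\frac13\int_0^\zeta(J_{1/3}+J_{-1/3})$. By Cooke's inequality [7], $\int_0^\zeta J_\mu>0$ for all $\mu>-1$ and $\zeta>0$. So $\Psi(\xi)\ge\frac13$. Choose first $Q$ and then $K_0$ so that the error in (12) is at most $\frac1{12}$. □

Next we choose the zeros. From here through Theorem 3, $k>2$ is fixed, so $0<\rho<1$.

**LEMMA 3.** *Let $\lambda$ be sufficiently large in terms of $k$, and let $|\rho'-\rho|\le1/\lambda$. There is a product (10), with distinct $a_\nu\in(\rho',1)$, such that*

(i) *$K\ge c\lambda$;*

(ii) *$ce^{-2\gamma\lambda}\le b(0)\le Ce^{-2\gamma\lambda}$;*

(iii) *$|b(t)|\le3e^{-\lambda}$ for $-1+1/\lambda\le t\le-\rho'$;*

(iv) *the numbers $\omega_\nu=\dfrac{1-a_\nu^2}{a_\nu\,b'(-a_\nu)}$ satisfy $\sum_\nu|\omega_\nu|\le Ce^{\lambda}$.*

**PROOF.** Put
$$\sigma=\frac{1-\rho'}{1+\rho'}=1-\frac2k+O(1/\lambda),\qquad h=\frac{\pi^2}{2\lambda},\qquad y_\nu=\Big(\nu-\frac12\Big)h\quad(\nu\in\mathbb Z).$$
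Take $c_\nu=\sigma/\cosh y_\nu$ for $1\le\nu\le\ell$, where $\ell$ is sufficiently large in terms of $\lambda$ and $\rho'$. The $a_\nu$ are distinct and lie in $(\rho',1)$.

(i) Each $\nu\ge1$ with $y_\nu\le1$ contributes at least $\sigma(1-\sigma^2)/\cosh1$ to $K$, and there are at least $c\lambda$ such indices. We note also that $L=O(\lambda)$, since $1/\cosh y$ is decreasing and integrable on $[0,\infty)$.

(ii) We have $-\log b(0)=\sum_{\nu=1}^\ell f(y_\nu)$, where
$$f(y)=\log\frac{\cosh y+\sigma}{\cosh y-\sigma}.$$
Here $\int_0^\infty f=\pi\arcsin\sigma$, since both sides vanish at $\sigma=0$ and have derivative $\pi/\sqrt{1-\sigma^2}$. As $f$ is decreasing, $\sum_{\nu\ge1}f(y_\nu)$ differs by at most $f(0)=O(1)$ from
$$h^{-1}\pi\arcsin\sigma=2\gamma\lambda+O(1).$$
This proves (ii) for large $\ell$.

(iii) For $-1<t\le-\rho'$ write $(1+t)/(1-t)=\sigma/\cosh y$ with $y\ge0$. Then
$$\frac{t+a_\nu}{1+a_\nu t}=\frac{\cosh y_\nu-\cosh y}{\cosh y_\nu+\cosh y}=\tanh\frac{y_\nu-y}2\,\tanh\frac{y_\nu+y}2.\tag{13}$$
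Let $g(y)=\log\coth(y/2)$, with $g(0)=\infty$. This function is convex and decreasing, and $\int_0^\infty g=\pi^2/4$. Since $y_{1-\nu}=-y_\nu$, the value $|b(t)|$ tends to
$$\exp\Big(-\sum_{\nu\in\mathbb Z}g(|y_\nu-y|)\Big)$$
as $\ell\to\infty$, uniformly on the interval in (iii).

The distances $|y_\nu-y|$ are the numbers $\delta+qh$ and $h-\delta+qh$ ($q\ge0$), for some $\delta\in[0,h)$. By convexity, and then by the trapezoid inequality for convex functions,
$$\sum_{\nu\in\mathbb Z}g(|y_\nu-y|)\ge2\sum_{q\ge0}g\big((q+\tfrac12)h\big)\ge g(h/2)+\frac2h\int_{h/2}^\infty g=\lambda-\frac2h\int_0^{h/2}\big(g(w)-g(h/2)\big)\,dw.$$
Concavity of $\tanh$ gives $g(w)-g(h/2)\le\log(h/(2w))$ for $0<w\le h/2$. So the sum is at least $\lambda-1$. As $e<3$, (iii) holds for large $\ell$.

(iv) The $\nu$-th factor of $b$ has derivative $1/(1-a_\nu^2)$ at $-a_\nu$. By (13) with $y=y_\nu$, the product of the other factors has modulus at least $\exp(-2\sum_{q\ge1}g(qh))$. The midpoint inequality for convex functions gives
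$$2\sum_{q\ge1}g(qh)\le\frac2h\int_{h/2}^\infty g\le\lambda-g(h/2)\le\lambda-\log\frac4h.$$
Since $(1-a_\nu^2)^2\le1-a_\nu^2\le4c_\nu$, we obtain $|\omega_\nu|\le hc_\nu e^\lambda/\rho'$. Now use $hL=O(1)$. □

**THEOREM 1.** *For each $k>2$ there is a constant $C_k$ with the following property. If $\theta'(G)\le k$ and $\overline G$ has maximum degree at most $\Delta$, where $\Delta\ge2$, then*
$$\theta(G)\le C_k\,\Delta^{\gamma}(\log\Delta)^{1/2-\gamma}.$$

**PROOF.** By (3) we may assume that $\Delta$ is large. Put
$$\lambda=\tfrac12\log(\Delta/\log\Delta),\qquad r=1-1/\lambda,$$
and take $b$ from Lemma 3 with $\rho'=r\rho$. Then $K\ge c\lambda\ge K_0$. Define
$$p_0(z)=\Big(1-z^2+\frac{4C_0}{\sqrt K\,(1-z)}\Big)b(z),\qquad p(t)=p_0(rt).$$
The $j$-th coefficient of $p_0$ is $d_j+4C_0K^{-1/2}s_j$. It is nonnegative by Lemma 2(i) if $j<L$, and by Lemma 2(ii) and (iii) if $j\ge L$. By Lemma 3,
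$$p(0)\ge ce^{-2\gamma\lambda},\qquad p(1)\le1+\frac{4C_0\lambda}{\sqrt K}=O(\sqrt\lambda),\qquad\max_{[-1,-\rho]}|p|=O(e^{-\lambda}).$$
Hence (9) gives
$$\theta(G)\le Ce^{2\gamma\lambda}\big(\sqrt\lambda+\sqrt\Delta\,e^{-\lambda}\big)\le2C\,(\Delta/\log\Delta)^\gamma\sqrt{\log\Delta}.\qquad\square$$

The degree was used only through the inequality $\sum_Nx_ux_v\le\Delta$. So it suffices to assume that the largest adjacency eigenvalue of $\overline G$ is at most $\Delta$. The same upper bound holds for the Shannon capacity of $G$, since that is at most $\theta(G)$.

We now show that the bound on $\theta$ is attained, including its logarithmic factor.

**THEOREM 2.** *For each $k>2$ there is a constant $c_k>0$ with the following property. For every integer $\Delta\ge2$ there is a graph $G$ such that $\theta'(G)\le k$, the complement $\overline G$ has maximum degree at most $\Delta$, and*
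$$\theta(G)\ge c_k\,\Delta^{\gamma}(\log\Delta)^{1/2-\gamma}.$$

**PROOF.** For bounded $\Delta$ a single vertex will do. Let $\lambda$ be large, to be tied to $\Delta$ below, and take $b$ and $\omega_\nu$ from Lemma 3 with $\rho'=\rho+1/\lambda$.

Integrate $z^{j-1}(1-z^2)/b(z)$ around the unit circle, for $j\ge0$. Since $1/b(z)=b(1/z)$, the integral is $-2\pi i\,d_{j+2}$. The residues are $\delta_{j0}/b(0)$ at $0$ and $-\omega_\nu(-a_\nu)^j$ at $-a_\nu$. Therefore, by Lemma 2(ii) and Lemma 3(i),
$$\sum_\nu\omega_\nu(-a_\nu)^j=\frac{\delta_{j0}}{b(0)}+d_{j+2}=\frac{\delta_{j0}}{b(0)}+O(\lambda^{-1/2}),\tag{14}$$
uniformly in $j\ge0$.

Let $m=\lceil4\lambda^3\rceil$, $X=\mathbb Z_2^m$ and $n=2^m$. For $u,v\in X$ at Hamming distance $d$ put
$$T_{uv}=1-\frac{2d}m,\qquad P_t(u,v)=\Big(\frac{1+t}2\Big)^{m-d}\Big(\frac{1-t}2\Big)^{d}\quad(-1<t<1).$$
Then $T$ is a Gram matrix of unit vectors. The symmetric stochastic matrix $P_t$ has eigenvalue $t^j$ on the characters of weight $j$. So (14) shows that $\sum_\nu\omega_\nu P_{-a_\nu}$ is within $O(\lambda^{-1/2})$ of $J/(nb(0))$ in norm.

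We use Hoeffding's inequality: the mean of $q$ independent $\pm1$-valued variables exceeds its expectation by $\delta$ or more with probability at most $e^{-q\delta^2/2}$. If $v$ has distribution $P_t(u,\cdot)$, then $T_{uv}$ is such a mean, with $q=m$ and expectation $t$. Since $-a_\nu<-\rho-1/\lambda$, the positions with $T_{uv}>-\rho$ carry weight at most $e^{-2\lambda}$ in each row of $P_{-a_\nu}$.

Let $A$ be obtained from $\sum_\nu\omega_\nu P_{-a_\nu}$ by putting zeros in these positions, which include the diagonal. The norm of a symmetric matrix is at most its largest absolute row sum. So Lemma 3(iv) gives
$$\Big\|A-\frac{J}{nb(0)}\Big\|=O(\lambda^{-1/2}),\qquad S:=\sum_v|A_{uv}|=O(e^\lambda).\tag{15}$$
The entry $A_{uv}$ depends only on $u+v$, so $S$ does not depend on $u$.

Suppose that $\tilde A$ is symmetric, vanishes wherever $A$ does, and satisfies $\|\tilde A-A\|=O(\lambda^{-1/2})$. Let $U\subseteq X$ with $|U|\ge n/2$, and let $G$ be the graph on $U$ in which distinct $u,v$ are adjacent if and only if $\tilde A_{uv}=0$. We claim that
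$$\theta'(G)\le k,\qquad\theta(G)\ge c\sqrt\lambda\,e^{2\gamma\lambda}.\tag{16}$$
The first inequality holds because the restriction of $T$ to $U$ satisfies (6). For the second, (15) gives $\tilde A+\tau I\succeq J/(nb(0))$ with $\tau=C\lambda^{-1/2}$. The restriction of $\tilde A+\tau I$ to $U$, divided by $\tau|U|$, is then allowed in (1). Its entries sum to at least
$$\frac{|U|}{n\tau\,b(0)}\ge\frac1{2\tau\,b(0)},$$
and Lemma 3(ii) gives (16).

It remains to find a sparse $\tilde A$. Batson, Spielman & Srivastava [6] proved that, for $0<\varepsilon<1$, every nonnegatively weighted graph on $n$ vertices with Laplacian $\Lambda$ has a reweighted subgraph with $O(n/\varepsilon^2)$ edges whose Laplacian satisfies
$$\Lambda\preceq\tilde\Lambda\preceq(1+\varepsilon)\Lambda.$$
If the original weighted degrees are at most $S$, then $\|\tilde\Lambda-\Lambda\|\le2\varepsilon S$. The diagonal part of $\tilde\Lambda-\Lambda$ obeys the same bound. So the two weighted adjacency matrices differ by at most $4\varepsilon S$ in norm.

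Apply this, with $\varepsilon=\lambda^{-1/2}e^{-\lambda}$, to the entrywise positive and negative parts of $A$, and subtract the results. We obtain a matrix $\tilde A$ as above with at most $C_1n\lambda e^{2\lambda}$ nonzero entries, where $C_1$ is absolute.

Define $\lambda$ by $2C_1\lambda e^{2\lambda}=\Delta$, and let $U$ index the rows with at most $\Delta$ nonzero entries. Then $|U|\ge n/2$, and $\overline G$ has maximum degree at most $\Delta$. Since $\lambda$ has order $\log\Delta$ and $e^{2\lambda}$ has order $\Delta/\log\Delta$, the theorem follows from (16). □

These graphs need not come from an association scheme. At the cost of a power of $\log\Delta$ we can arrange that they do, by sampling generators as Alon & Roichman [2] do for expanders.

**THEOREM 3.** *For each $k>2$ there is a constant $c'_k>0$ with the following property. For every sufficiently large integer $\Delta$ there is a graph $G$, whose edge set is a union of classes of a symmetric association scheme, such that Delsarte's bound for its independent sets is at most $k$, the complement $\overline G$ has degree at most $\Delta$, and*
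$$\theta(G)\ge c'_k\,\Delta^{\gamma}(\log\Delta)^{1/2-4\gamma}.$$

**PROOF.** Define $\lambda$ by $\lambda^4e^{2\lambda}=\Delta$, and take $X$, $A$ and $S$ as in (15). Choose $w_1,\dots,w_\Delta\in X$ independently, each equal to $w$ with probability $|A_{0w}|/S$. Put
$$\tilde A_{uv}=\frac S\Delta\,\operatorname{sign}(A_{uv})\cdot|\{q\mid w_q=u+v\}|.$$
The characters of $X$ diagonalize both $A$ and $\tilde A$. Each eigenvalue of $\tilde A$ is $S$ times a mean of $\Delta$ independent $\pm1$-valued variables, and its expectation is the corresponding eigenvalue of $A$. By Hoeffding's inequality,
$$\|\tilde A-A\|\le2S\sqrt{m/\Delta}=O(\lambda^{-1/2})$$
with probability at least $1-2^{m+1}e^{-2m}>0$. Fix such a choice, and apply (16) with $U=X$. This gives the stated bound on $\theta(G)$, and $\overline G$ has degree at most $\Delta$.

The relations $\{(u,v)\mid u+v=w\}$, for $w\in X$, form a symmetric association scheme, and the edge set of $G$ is a union of its classes. By [17, Theorem 3], Delsarte's bound equals $\theta'(G)$, which is at most $k$. □

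Lastly we measure size by the number of vertices, and allow $\theta'$ to be arbitrary. The series used here is a cubic relative of the function $\cosh\sqrt t$ in the geometric lemma of Balister et al. [3].

**THEOREM 4.** *There is an absolute constant $C$ such that every graph $G$ on $n\ge2$ vertices satisfies, with $k=\theta'(G)$,*
$$\theta(G)\le C\sqrt k\;n^{\frac12-\frac1{10}k^{-1/3}}\qquad\text{and}\qquad\frac{\theta(G)}{\theta'(G)}\le\frac{C\sqrt n}{(\log n)^{3/2}}.$$

**PROOF.** If $G$ is complete, then $\theta=\theta'=1$. Otherwise $k\ge2$, and we take $T,F,x$ as in Lemma 1. Put
$$\lambda=\tfrac25\log n,\qquad w(t)=\lambda|t|^{1/3},\qquad p(t)=\sum_{j\ge0}\frac{(\lambda^3t)^j}{(3j)!}.$$
Then $p(1)\le n^{2/5}$. For $t<0$ and $w=w(t)$,
$$|p(t)|=\tfrac13\big|e^{-w}+2e^{w/2}\cos(\sqrt3\,w/2)\big|\le e^{w/2}.$$
For every real $t$, the even part of $p$ equals $\sum_jw^{6j}/(6j)!$. This is at least $ce^w$, being positive, continuous and asymptotic to $e^w/6$. The odd part of $p$, applied entrywise to $T$, gives a positive semi-definite matrix. Hence
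$$\sum_{u,v}x_u^2x_v^2\,p(T_{uv})\ge\max\{1,cZ\},\qquad\text{where }Z=\sum_Nx_u^2x_v^2\,e^{w(T_{uv})}.$$

By (8) with $y=(1,\dots,1)$ we have $\sum_NF_{uv}^2\le kn$. So (7) and the Cauchy–Schwarz inequality give
$$\theta(G)\le n^{2/5}+\frac{\sqrt{knZ}}{\max\{1,cZ\}}.\tag{17}$$
Put $Y=\exp(\lambda k^{-1/3})$. On $N$ we have $|T_{uv}|\ge1/k$, so $\sum_Nx_u^2x_v^2\le Z/Y$. Applying (7) to the constant series $1$ therefore gives
$$\theta(G)\le1+\sqrt{knZ/Y}.\tag{18}$$
Use (17) if $Z\ge\sqrt Y$, and (18) otherwise. In both cases
$$\theta(G)\le n^{2/5}+C\sqrt{kn}\,Y^{-1/4}.$$
Since $\sqrt n\,Y^{-1/4}=n^{\frac12-\frac1{10}k^{-1/3}}\ge n^{2/5}$, this proves the first assertion. With $s=\frac1{10}k^{-1/3}\log n$, it can be written as
$$\frac{\theta(G)}k\le C\sqrt n\,\Big(\frac{10s}{\log n}\Big)^{3/2}e^{-s}.$$
The second assertion follows because $s^{3/2}e^{-s}$ is bounded. □

For $k=4$, the value in Best's example, the supremum in (5) has order $\Delta^{1/6}(\log\Delta)^{1/3}$, whereas both (3) and the colouring bound have exponent $1/2$. For $k=3$ the exponent is $0.108\ldots$, against $1/3$ from the colouring bound.

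The sharpness proved here concerns $\Delta$, for fixed $k$. Since $\frac12-\gamma(k)=\frac2\pi\arcsin(k^{-1/2})$, Theorem 4 shows that for large $k$ the best exponent in terms of $n$ is strictly smaller than $\gamma(k)$. We have not determined that exponent, and we do not claim that Theorem 4 is sharp.
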